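\documentclass[aps,pra,10pt,twocolumn,nofootinbib]{revtex4}

\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\renewenvironment{proof}[1][Proof]{\noindent\textbf{#1:} }{\ $\Box$\medskip}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\veps}{\varepsilon}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ket}[1]{|{#1}\rangle}
\newcommand{\bra}[1]{\langle{#1}|}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\Ot}{\widetilde{O}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\Col}{Col}

\begin{document}

\title{Quantum Process Tomography without Entanglement:\\
Diamond-Norm Error Bounds, Sample Complexity, and Uneven Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The simplest way to probe an $n$-qubit gate is to prepare each qubit in a Pauli eigenstate, apply the gate once, and measure each qubit along a Pauli axis. We prove that $\Ot(4^n/\veps^2)$ such runs, all chosen in advance, determine an arbitrary unitary gate to error $\veps$ in the \textit{diamond norm}. This is optimal up to logarithmic factors, even if the runs may be chosen adaptively and may use entangled inputs and measurements. The best bound that follows from earlier work on Pauli experiments grows as $8^n$. When each run records only the value of one Pauli observable, as in compressed process tomography, we show that the sample complexity is $8^n/\veps^2$, again up to logarithmic factors.

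Both upper bounds come from a general reduction. It turns \textit{any} method for pure-state tomography, however biased its errors, into a method for unitary tomography in the diamond norm, using only product inputs and multiplying the cost by $\Ot(2^n)$. The reconstruction needs only polylogarithmically many matrix products and singular value decompositions.

The reduction spreads its runs very unevenly over the inputs, and we prove that this is necessary. Any nonadaptive Pauli experiment of nearly optimal size must concentrate a $1/\poly(n)$ fraction of its total input weight on a single state vector. Experiments that sample their inputs evenly need $\Omega(4.75^n)$ runs.
\end{abstract}

\maketitle

%--------------------------------------------------------------------%
\section{Introduction}
%--------------------------------------------------------------------%

Process tomography reconstructs a quantum operation from its action on known inputs~\cite{Chuang1997}. The operation under study is often the only entangling gate available, so the experiment should not depend on other entangling gates. For this reason one usually prepares and measures the qubits separately, in eigenbases of the Pauli matrices. We ask how much this restriction costs.

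Flammia, Gross, Liu and Eisert~\cite{Flammia2012} showed that it costs very little in the number of \textit{settings}. For a unitary process on $n$ qubits, with dimension $d=2^n$, about $d^2$ Pauli settings suffice. They left open the \textit{sample complexity}, which is the number of times the process must be run. They also asked for an analysis of local basis measurements, in which all $n$ outcome bits are kept. For states, they found that the error depends on the total number of runs, and hardly at all on the number of settings among which the runs are shared.

For a process, the answers depend on how the error is measured. We use the diamond norm, which bounds the effect of replacing the process by its estimate inside any larger experiment. For a unitary $U$, this amounts to estimating the matrix $U$ in operator norm. The estimate must then be accurate on every input, including entangled inputs that have exponentially small overlap with everything we can prepare.

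The difficulty can be seen by learning $U$ one column at a time. Each column is a pure state, which can be learned to Euclidean error $\delta$ from about $d/\delta^2$ copies. If the errors in different columns point the same way, they add up to an operator-norm error of $\sqrt d\,\delta$. Guarding against this takes $d^3/\veps^2$ runs in total. Haah, Kothari, O'Donnell and Tang~\cite{Haah2023} reach $d^2/\veps^2$ by rotating each output with a Haar-random $n$-qubit unitary, which makes the errors point in random directions. Single-qubit measurements have no such symmetry.

Here we show that the optimal rate can be reached without it. Our results fall under three headings.

\textit{Sample complexity.} Pauli eigenstate inputs and nonadaptive Pauli basis measurements learn every unitary to diamond-norm error $\veps$ in $\Ot(d^2/\veps^2)$ runs (Theorem~\ref{thm-pauli}). With the two-outcome Pauli measurements of Ref.~\cite{Flammia2012}, the number is $\Ot(d^3/\veps^2)$. Both rates are optimal up to logarithmic factors, among all protocols that apply the gate once per run and have the same number of outcomes per run (Theorem~\ref{thm-lower}). At constant $\veps$, the first rate matches the lower bound of Ref.~\cite{Haah2023} for an unrestricted quantum computer.

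\textit{A reduction from processes to states.} We use pure-state tomography as a black box, and assume nothing about the direction of its errors (Theorem~\ref{thm-reduction}). There are two steps. First, we learn all the columns coarsely, a random half of them more finely, a random quarter more finely still, and so on. A telescoping sum of the results is a random matrix that predicts $Uv$ well for each \textit{fixed} input $v$, entangled or not. This matrix can still be far from $U$ in operator norm. Second, we show that $O(\log d)$ such matrices locate a subspace of half the dimension on which the \textit{rows} of $U$ are known in operator norm. Unitarity converts known rows into known columns. What remains is the same problem in half the dimension, and we recurse.

\textit{Uneven designs.} Our protocol spends about $d$ runs on a typical input, and about $d^2$ runs on each of a few inputs. We prove that every nonadaptive Pauli experiment of nearly optimal size has to be about this uneven (Theorem~\ref{thm-load}). In particular, suppose that one draws $m$ random Pauli inputs and repeats them equally often. Then about $d^{9/4}$ runs are necessary, whatever the value of $m$ and whatever the estimator. So for processes, the way runs are shared among settings changes the exponent of the sample complexity.

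%--------------------------------------------------------------------%
\subsection{Related Work}
%--------------------------------------------------------------------%

With unrestricted operations, unitary tomography in the diamond norm takes $\Theta(d^2/\veps)$ uses of the gate~\cite{Haah2023}. The $1/\veps$ scaling requires many uses within one coherent experiment, either in sequence or in parallel~\cite{Scully2026,He2026}. Optimal or nearly optimal rates are also known for general channels, with quantum memory~\cite{Mele2025,Chen2026a} and without it~\cite{Oufkir2023,Bravo2026,Chen2026b}. These works allow arbitrary measurements on the output.

Kliesch \textit{et al.}~\cite{Kliesch2019} prove recovery guarantees for low Kraus rank from generic measurements, and study Pauli measurements numerically. Product inputs are known to suffice for average-case prediction~\cite{Caro2023}. For Pauli experiments, projected least squares~\cite{Surawy2022} learns the Choi state of a unitary in trace distance from $\Ot(9^n/\veps^2)$ runs.

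The closest result is that of Grewal, Gupta, He, Sen and Singhal~\cite{Grewal2026}, who showed that Pauli bases are nearly optimal for pure \textit{states}. (For mixed states they are not~\cite{Acharya2025}.) Applying their algorithm to each column gives $\Ot(8^n/\veps^2)$ runs in the diamond norm, which is the best earlier bound we know of. We use their algorithm as a subroutine. Our contribution is to remove the remaining factor of $2^n$.

Several of our ingredients have precedents. Fixing the phases of columns with two-term superpositions is standard~\cite{Baldwin2014}. The telescoping sum is the multilevel Monte Carlo method~\cite{Giles2008,Rhee2015}, which has been used to remove the bias of black-box estimators in optimization~\cite{Asi2021}. Ref.~\cite{Grewal2026} also uses a dyadic range of repetition numbers, for observables rather than inputs. Using a fresh batch of data at each stage recalls the golfing scheme~\cite{Gross2011}. Our first lower bound is a routine application of the van Trees inequality~\cite{Gill1995,Gill2000}, along the lines of Ref.~\cite{Nayak2026}. The second uses the second-moment method for mixtures~\cite{Ingster2003}.

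%--------------------------------------------------------------------%
\subsection{Notation and Outline}
%--------------------------------------------------------------------%

We write $\norm{v}_2$, $\norm{X}$ and $\norm{X}_F$ for the Euclidean, operator and Frobenius norms, and $\preceq$ for the semidefinite order. A \textit{Pauli eigenstate} is one of the $6^n$ tensor products of eigenvectors of $\sigma^x,\sigma^y,\sigma^z$. A \textit{Pauli basis} is one of the $3^n$ corresponding product bases. A \textit{run} consists of preparing an input, applying the process once, and measuring. The number of runs is $t$, and the failure probability is $\beta$. The notation $\Ot$ hides powers of $\log(d/\veps\beta)$.

For isometries $U,V$, let $\dist(U,V)=\min_\phi\norm{U-\e^{i\phi}V}$. The diamond-norm distance between the associated channels is at most $2\dist(U,V)$. For unitaries it is also at least $\dist(U,V)$~\cite{Haah2023}.

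Section~\ref{S:theory} gives the protocol and proves the upper bounds. Section~\ref{S:lower} proves the two lower bounds, and Section~\ref{S:conclusion} lists some open problems.

%--------------------------------------------------------------------%
\section{Theory}\label{S:theory}
%--------------------------------------------------------------------%

With little extra work we can treat every process of Kraus rank one. So let $U$ be an isometry from $k$ qubits to $n$ qubits, with $1\le k\le n$, and put $d_0=2^k$. The unitary case is $k=n$. The columns of $U$ are $u_x=U\ket{x}$, for $x\in\{0,1\}^k$.

%--------------------------------------------------------------------%
\subsection{Inputs and Measurements}
%--------------------------------------------------------------------%

A \textit{state learner} is a procedure that takes an accuracy $\delta$, a failure probability $\beta'$, and copies of an unknown pure state $\rho$ on $\CC^d$. It returns a rank-one projector $\hat\rho$ such that $\norm{\hat\rho-\rho}\le\delta$ with probability at least $1-\beta'$. We say that it has \textit{cost} $S$ if it uses at most $S/\delta^2$ copies for every $\delta$ and $\beta'$ with which we call it. All of our measurements are made inside independent calls to such a learner.

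For the analysis, we replace the output of any failed call by the true projector. The calls are still independent, and now they always meet their accuracy. The modified experiment agrees with the real one unless some call fails. We account for that event in Section~\ref{S:sample}.

For $x\ne0$, let $x^-$ be the string obtained by changing the last $1$ in $x$ to $0$. We use the $2d_0-1$ inputs
\begin{equation}\label{E:inputs}
	\ket{x},\qquad \tfrac{1}{\sqrt2}\bigl(\ket{x}+\ket{x^-}\bigr)\quad(x\neq0).
\end{equation}
Here the first family includes $x=0$. All of these are Pauli eigenstates, because $x$ and $x^-$ differ in one bit. Let $\rho_x$ and $\pi_x$ be the corresponding output projectors. Since the columns of $U$ are orthonormal,
\begin{equation}\label{E:edge}
	2\,\rho_x\,\pi_x\,\rho_{x^-}=u_x^{\vphantom\dagger}u_{x^-}^\dagger .
\end{equation}

Fix $\delta\in(0,1]$ and put $\delta_\ell=2^{-\ell/2}\delta$ for $\ell=0,\dots,k$. At the start, call the learner once on $\rho_0$ with accuracy $\delta_k/3$, and let $g$ be a unit vector in the range of its output. From now on we condition on $g$. We choose the unobservable global phase of $U$ so that $g^\dagger u_0\ge0$. Then $g^\dagger u_0\ge1-(\delta_k/3)^2$, and hence $\norm{g-u_0}_2\le\delta_k/2$.

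Define a random vector $\Col(x,\ell)$ as follows. The path $x,x^-,(x^-)^-,\dots,0$ has at most $k$ steps. For each step, estimate the three projectors in (\ref{E:edge}) by fresh calls with accuracy $\delta_\ell/24k$, and form twice their product. Multiply these matrices in the order of the path, and apply the result to $g$.

\begin{lemma}\label{lem-col}
We have $\norm{\Col(x,\ell)-u_x}_2\le\delta_\ell$. One evaluation of $\Col(x,\ell)$ takes $O(k^3S/\delta_\ell^2)$ runs.
\end{lemma}

\begin{proof}
Each matrix (\ref{E:edge}) has norm one and is estimated to within $\delta_\ell/4k$. Their product is therefore estimated to within $(1+\delta_\ell/4k)^k-1\le\delta_\ell/2$. The exact product has norm one and maps $u_0$ to $u_x$, so using $g$ in place of $u_0$ adds at most $\delta_k/2$. There are at most $3k$ calls to the learner.
\end{proof}

%--------------------------------------------------------------------%
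\subsection{Predicting the Output for an Entangled Input}
%--------------------------------------------------------------------%

Call a random matrix $Z$ a \textit{$\nu$-proxy} for a matrix $W$ if
\begin{equation}\label{E:proxy}
	\EE\,(Z-W)^\dagger(Z-W)\preceq\nu^2 I .
\end{equation}
Equivalently, $\EE\norm{Zv-Wv}_2^2\le\nu^2$ for every fixed unit vector $v$. The operator norm of $Z-W$ can be much larger than $\nu$, since the worst $v$ depends on $Z$.

To build a proxy for $U$, draw independent uniform strings $x_{\ell j}\in\{0,1\}^k$, for $1\le\ell\le k$ and $1\le j\le2^{k-\ell}$. With a fresh evaluation for every occurrence of $\Col$, set
\begin{align}
	D_{\ell j}&=\Col(x_{\ell j},\ell)-\Col(x_{\ell j},\ell-1),\notag\\
	Z&=\sum_x\Col(x,0)\bra{x}
	+\sum_{\ell=1}^k2^\ell\sum_{j=1}^{2^{k-\ell}}D_{\ell j}\bra{x_{\ell j}}.\label{E:Z}
\end{align}

\begin{lemma}\label{lem-proxy}
Let $0<\nu\le1$ and $\delta=\nu/\sqrt{8k}$. Then $Z$ is a $\nu$-proxy for $U$. It takes at most $9kd_0$ calls to the learner, and $O(k^5d_0S/\nu^2)$ runs.
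\end{lemma}

\begin{proof}
Let $M_\ell$ be the matrix with columns $\EE\Col(x,\ell)$. The terms of level $\ell\ge1$ in (\ref{E:Z}) have total expectation $M_\ell-M_{\ell-1}$. Hence $\EE Z=M_k$, and by Lemma~\ref{lem-col},
\begin{equation*}
	\norm{\EE Z-U}\le\norm{M_k-U}_F\le2^{k/2}\delta_k=\delta .
\end{equation*}

Fix a unit vector $v$. Then $Zv$ is a sum of independent random vectors, whose variances add. Those in the first sum have total variance at most $\sum_x\abs{v_x}^2\delta^2=\delta^2$. For the others, we always have $\norm{D_{\ell j}}_2\le(1+\sqrt2)\delta_\ell$, while $\EE\abs{v_{x_{\ell j}}}^2=2^{-k}$. So level $\ell$ has variance at most
\begin{equation*}
	2^{k-\ell}\cdot4^\ell\cdot6\delta_\ell^2\cdot2^{-k}=6\delta^2 .
\end{equation*}
Adding the squared bias gives $\EE\norm{Zv-Uv}_2^2\le(6k+2)\delta^2\le\nu^2$.

There are at most $3d_0$ evaluations of $\Col$. Each of the $k+1$ levels takes $O(2^{k-\ell}k^3S/\delta_\ell^2)=O(k^3d_0S/\delta^2)$ runs.
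\end{proof}

%--------------------------------------------------------------------%
\subsection{Reconstruction and Error Bounds}
%--------------------------------------------------------------------%

We now pass from (\ref{E:proxy}) to a bound that holds for all inputs at once. A union bound over a net of inputs would need on the order of $d_0$ proxies. We will use only polylogarithmically many.

We need the matrix Chernoff bound~\cite{Tropp2012} in the following form. Suppose that $0\preceq X_j\preceq I$ are independent $m\times m$ matrices with $\sum_j\EE X_j\succeq\mu I$. Then $\sum_jX_j\succeq(\mu/2)I$, except with probability at most $m\e^{-\mu/8}$.

\begin{lemma}\label{lem-half}
Let $W:\CC^m\to\CC^{m'}$ be an isometry, and let $Z_1,\dots,Z_K$ be independent $\nu$-proxies for it. From these one can compute an isometry $V$, and a projector $Q$ of rank $\lfloor m/2\rfloor$ on $\CC^{m'}$, such that
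\begin{equation}\label{E:half}
	\norm{(I-Q)(W-V)}\le60\nu ,
\end{equation}
except with probability at most $2m\e^{-K/16}$.
\end{lemma}

\begin{proof}
Put $E_j=Z_j-W$ and $a=\nu\sqrt m$. Call $j$ \textit{good} if $\norm{E_j}_F\le2a$. By Markov's inequality, each $j$ is good with probability at least $3/4$. For good $j$, let $\Pi_j$ be the spectral projector of $E_j^\dagger E_j$ for the interval $[0,4\nu^2]$. For other $j$, let $\Pi_j=0$. Then
\begin{equation*}
	I-\Pi_j\preceq\frac{E_j^\dagger E_j}{4\nu^2}+1_{\{j\text{ not good}\}}\,I ,
\end{equation*}
so $\EE\Pi_j\succeq I/2$. Apply Hoeffding's inequality and the matrix Chernoff bound. Except with probability $\e^{-K/8}+m\e^{-K/16}$, more than half of the indices are good and
\begin{equation}\label{E:cover}
	\textstyle\sum_j\Pi_j\succeq(K/4)\,I .
\end{equation}
Assume that both statements hold.

The computation is as follows. Choose one of the $Z_j$ that is within Frobenius distance $4a$ of more than half of them. Every good index qualifies. The chosen matrix is within $4a$ of a good one, and so within $6a$ of $W$. Let $V$ be its polar factor, which is a nearest isometry in Frobenius norm. Then $\norm{V-W}_F\le12a$. Form
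\begin{equation*}
	\Sigma=\frac1K\sum_{j:\,\norm{Z_j-V}_F\le14a}(Z_j-V)(Z_j-V)^\dagger ,
\end{equation*}
and let $Q$ project onto its top $\lfloor m/2\rfloor$ eigenvectors. The sum includes every good index. Since $\Tr\,\Sigma\le196\nu^2m$, the remaining eigenvalues of $\Sigma$ are at most $392\nu^2$.

Let $R=W-V=(Z_j-V)-E_j$. For good $j$ we have $\norm{E_j\Pi_j}\le2\nu$, and therefore
\begin{equation*}
	R\,\Pi_jR^\dagger\preceq2(Z_j-V)(Z_j-V)^\dagger+8\nu^2I .
\end{equation*}
Summing over good $j$ and using (\ref{E:cover}) gives
\begin{equation*}
	RR^\dagger\preceq8\Sigma+32\nu^2I .
\end{equation*}
This step is deterministic, so it does not matter that $V$ depends on the data. Finally, $\norm{(I-Q)R}^2\le(8\cdot392+32)\nu^2\le(60\nu)^2$.
\end{proof}

The lemma confines the large part of the error to a known subspace of \textit{outputs}. The Frobenius error of a proxy, on the other hand, shrinks when we restrict its \textit{inputs}. The identity $U^\dagger U=I$ lets us pass from one to the other.

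\begin{theorem}\label{thm-boost}
Let $K=\lceil16\ln(2(k+1)d_0/\beta)\rceil$. From $(k+1)K$ independent $\nu$-proxies for $U$, one can compute an isometry $\hat U$ with the following guarantee, which holds with probability at least $1-\beta$.

(a) If $U$ is unitary and $\nu\le1/(14400\,n)$, then
\begin{equation*}
	\norm{\hat U-U}\le480\,n\nu .
\end{equation*}

(b) For a general isometry, a variant of the computation gives $\norm{\hat U-U}\le22\sqrt{(k+1)\nu}$.
\end{theorem}

\begin{proof}
Both computations have $k+1$ stages. Each stage applies Lemma~\ref{lem-half} to a fresh batch of $K$ proxies. Conditioned on the data and the success of the earlier stages, it fails with probability at most $\beta/(k+1)$. We assume that no stage fails.

(a) Put $\theta=120\nu$, so that $n\theta^2\le\nu$. At the start of stage $j=0,\dots,n$ we will have an unknown unitary $W_j$ of size $2^{n-j}$, and a known map $\Gamma_j(X)=A_jXB_j$ with $\norm{A_j},\norm{B_j}\le1$, such that
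\begin{equation}\label{E:invariant}
	\norm{\Gamma_j(U)-W_j}\le j\theta^2 .
\end{equation}
They depend only on $U$ and the earlier batches. We begin with $W_0=U$ and $\Gamma_0(X)=X$.

Let $Z$ belong to the fresh batch. For a fixed unit vector $v$ we have $\EE\norm{A_j(Z-U)B_jv}_2^2\le\nu^2$. By (\ref{E:invariant}) and the triangle inequality, $\Gamma_j(Z)$ is a $2\nu$-proxy for $W_j$. Lemma~\ref{lem-half} now gives a unitary $V$ and a projector $Q$. Writing $P=I-Q$ and $Y=W_jV^\dagger$, we have
\begin{equation*}
	\norm{P(Y-I)}\le\theta .
\end{equation*}
If $j=n$, then $Q=0$, and we set $\hat W_n=V$, which has error at most $\theta$.

Suppose that $j<n$. Since $Y$ is unitary, $Y-I=-Y(Y-I)^\dagger$, and so we also have
\begin{equation*}
	\norm{(Y-I)P}\le\theta .
\end{equation*}
Write $Q=JJ^\dagger$ with $J$ an isometry, and let $T=J^\dagger YJ$. Then $T^\dagger T=I-(PYJ)^\dagger(PYJ)$, where $PYJ=P(Y-I)J$ has norm at most $\theta$. The singular values of $T$ therefore lie in $[1-\theta^2,1]$. Let $W_{j+1}$ be the polar factor of $T$, so that $\norm{T-W_{j+1}}\le\theta^2$. Setting
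\begin{equation*}
	\Gamma_{j+1}(X)=J^\dagger\,\Gamma_j(X)\,V^\dagger J
\end{equation*}
gives (\ref{E:invariant}) at stage $j+1$.

Once the later stages have produced a unitary $\hat W_{j+1}$, define the unitary
\begin{equation*}
	\hat W_j=(P+J\hat W_{j+1}J^\dagger)\,V .
\end{equation*}
From the identity
\begin{equation*}
	Y-(P+JTJ^\dagger)=P(Y-I)+Q(Y-I)P
\end{equation*}
we obtain
\begin{equation*}
	\norm{\hat W_j-W_j}\le2\theta+\theta^2+\norm{\hat W_{j+1}-W_{j+1}} .
\end{equation*}
Thus $\hat U=\hat W_0$ has error at most $(3n+1)\theta\le480n\nu$.

(b) At each stage, let $W$ be the restriction of $U$ to the input subspace not yet treated, and let $m$ be the dimension of that subspace. Restricted proxies are $\nu$-proxies for $W$, so Lemma~\ref{lem-half} gives $V$ and $Q$. Choose a subspace of $\ker(QV)$ of dimension $m-\lfloor m/2\rfloor$. For a unit vector $v$ in it, $Vv=(I-Q)Vv$. Since $Wv$ and $Vv$ are unit vectors, (\ref{E:half}) gives
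\begin{equation*}
	\norm{(W-V)v}_2^2=-2\,\mathrm{Re}\,(Vv)^\dagger(W-V)v\le120\nu .
\end{equation*}
We adopt $V$ as the estimate on this subspace, and continue with its orthogonal complement. After $k+1$ stages, the input space is a sum of $k+1$ orthogonal treated subspaces. By the Cauchy-Schwarz inequality, the assembled matrix is within $\sqrt{120(k+1)\nu}$ of $U$. Passing to its polar factor at most doubles the error.
\end{proof}

%--------------------------------------------------------------------%
\subsection{Sample Complexity}\label{S:sample}
%--------------------------------------------------------------------%

Putting these pieces together gives the reduction.

\begin{theorem}\label{thm-reduction}
Let $\veps,\beta\in(0,\tfrac12)$. Given a state learner of cost $S$, every $n$-qubit unitary can be learned to diamond-norm error $\veps$, with probability at least $1-\beta$, from
\begin{equation*}
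	t=O\Bigl(\frac{d\,S}{\veps^2}\,n^8\log\frac d\beta\Bigr)
\end{equation*}
runs. Every isometry from $k$ qubits to $n$ qubits can be learned from $\Ot(2^kS/\veps^4)$ runs. Only the inputs (\ref{E:inputs}) are used. The calls to the learner are chosen in advance, and their inverse accuracies and inverse failure probabilities are at most $\poly(d/\veps\beta)$.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm-boost}, with failure probability $\beta/2$, to proxies from Lemma~\ref{lem-proxy}. They all use the same vector $g$, and are independent given $g$. Take $\nu=\veps/(14400n)$ for a unitary, and $\nu=\veps^2/(44^2(k+1))$ for an isometry. In both cases $\norm{\hat U-U}\le\veps/2$, which gives diamond-norm error at most $\veps$. The number of runs is $O(kK\cdot k^5d_0S/\nu^2)$, including the call that produces $g$.

There are at most $1+9k(k+1)Kd_0$ calls to the learner. Let $\beta'$ be $\beta/2$ divided by this number. Then the real and modified experiments agree with probability at least $1-\beta/2$. The list of calls depends only on the random strings $x_{\ell j}$. The vector $g$ and the subspaces in Theorem~\ref{thm-boost} enter only in the classical processing.
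\end{proof}

We apply this to two known learners.

(i) \textit{Pauli bases.} By Theorem~1 of Ref.~\cite{Grewal2026}, one can measure $d\,\delta^{-2}\poly\log(d/\delta)\log(1/\beta')$ copies of a pure state in nonadaptively chosen Pauli bases, and output a pure state with fidelity at least $1-\delta^2$, with probability at least $1-\beta'$. The running time is of the same order, up to logarithmic factors. For rank-one projectors, $\norm{\hat\rho-\rho}^2=1-\Tr(\hat\rho\rho)$. So this learner has cost $\Ot(d)$.

(ii) \textit{Pauli observables.} By Theorem~2 of Ref.~\cite{Flammia2012} at rank one, $O(d^2\delta^{-2}\log d)$ copies, shared among $O(d\log^6d)$ random Pauli observables, give trace-norm error $\delta$ with high probability. Round the result to a nearest rank-one projector. Then repeat $O(\log(1/\beta'))$ times, and keep an estimate that is close to more than half of the estimates. This gives a learner of cost $\Ot(d^2)$.

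Theorem~\ref{thm-reduction} now yields our main result.

\begin{theorem}\label{thm-pauli}
Every $n$-qubit unitary can be learned to diamond-norm error $\veps$, with probability at least $1-\beta$, by a nonadaptive experiment without ancillas whose inputs come from a fixed set of $2d-1$ Pauli eigenstates. It suffices to use either

(i) $\Ot(d^2/\veps^2)$ runs, each measured in a Pauli basis; or

(ii) $\Ot(d^3/\veps^2)$ runs, each measuring one Pauli observable, with $\Ot(d^2)$ distinct pairs of input and observable.
\end{theorem}

In case (i), the classical processing takes $\Ot(d^2/\veps^2+d^3)$ arithmetic operations. The second term covers the matrix products and decompositions in Theorem~\ref{thm-boost}.

%--------------------------------------------------------------------%
\section{Lower Bounds}\label{S:lower}
%--------------------------------------------------------------------%

Two features of the protocol call for a converse: the number of runs, and the uneven way in which they are spent. We treat them in turn. Estimates are taken to be unitary, since rounding any other estimate to a nearest unitary channel at most doubles its error.

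%--------------------------------------------------------------------%
\subsection{The Number of Runs}
%--------------------------------------------------------------------%

The next bound matches Theorem~\ref{thm-pauli} at $N=d$ and at $N=2$.

\begin{theorem}\label{thm-lower}
Let $d$ be sufficiently large and $\veps$ sufficiently small. Suppose that each run uses an arbitrary input on $\CC^d$ and an arbitrary measurement with at most $N$ outcomes, both chosen adaptively. Learning every unitary to diamond-norm error $\veps$ with probability $2/3$ requires
\begin{equation*}
	t=\Omega\Bigl(\frac{d^3}{\veps^2\min\{N,d\}}\Bigr).
\end{equation*}
\end{theorem}

\begin{proof}
By repeating the protocol and keeping an estimate close to most of the others, we may assume that it fails with probability at most $10^{-3}$. This changes $t$ and $\veps$ by constant factors. We may also assume that the inputs are pure.

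Let $s=20\veps$ and $U=\e^{iH}$. Here $H$ has independent $\mathcal N(0,s^2/d)$ coordinates in an orthonormal basis of the traceless Hermitian matrices, a space of dimension $p=d^2-1$. A change $\dot H$ moves the output vector $\psi$ of a run by $\dot\psi$, with $\norm{\dot\psi}_2\le\norm{\dot H}_F$. For a measurement $\{M_y\}$ with outcome probabilities $p_y$, the Cauchy-Schwarz inequality gives $\dot p_y^2\le4p_y\,\dot\psi^\dagger M_y\dot\psi$. So the Fisher information matrix of one run has norm at most $4$. Its rank is at most $\min\{N,2d\}$. Fisher information adds along an adaptive sequence of runs, and that of the prior has trace $pd/s^2$. The van Trees inequality~\cite{Gill1995}, applied for each value of the protocol's internal randomness, gives
\begin{equation}\label{E:vt}
	\EE\norm{\hat H-H}_F^2\ge\frac{p^2}{8t\min\{N,d\}+pd/s^2}
\end{equation}
for every bounded estimator $\hat H$.

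Let $\hat H$ be a traceless Hermitian matrix with $\norm{\hat H}\le3s$ and $\dist(\e^{i\hat H},\hat U)\le\veps$, or zero if there is none. Suppose that $\norm H\le3s$ and that the protocol succeeds. Then $\norm{\e^{iH}-\e^{iA}}\le2\veps$ for some $A=\hat H+\phi I$ with $\abs\phi=O(\veps)$. For small $\veps$, both $H$ and $A$ have norm at most $1/4$, and the power series gives
\begin{equation*}
	\norm{\e^{iH}-\e^{iA}-i(H-A)}\le(\e^{1/4}-1)\norm{H-A}.
\end{equation*}
Hence $\norm{H-A}\le4\veps$. Since $H-\hat H$ is the traceless part of $H-A$, we get $\norm{H-\hat H}_F^2\le16d\veps^2$.

The event $\norm H>3s$ has probability $o(1)$ as $d\to\infty$, by the standard norm bound for Gaussian Hermitian matrices. Also $\EE\norm H_F^4=O(d^2s^4)$. It follows that
\begin{equation*}
	\EE\norm{\hat H-H}_F^2\le16d\veps^2+0.036\,ds^2+o(ds^2)\le ds^2/10 .
\end{equation*}
This contradicts (\ref{E:vt}) unless $8t\min\{N,d\}>pd/s^2$.
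\end{proof}

%--------------------------------------------------------------------%
\subsection{The Distribution of Runs}
%--------------------------------------------------------------------%

A \textit{Pauli design} is a list of $t$ runs, fixed before the experiment. Run $i$ prepares a Pauli eigenstate $\psi_i$ and measures in a Pauli basis. We define the \textit{load} of the design to be
\begin{equation*}
	\Bigl\lVert\sum_{i=1}^t\psi_i^{\vphantom\dagger}\psi_i^\dagger\Bigr\rVert .
\end{equation*}
It equals $t/d$ when the inputs are spread evenly, and $t$ when they are all the same.

\begin{theorem}[Informal statement]\label{thm-informal}
A Pauli design that learns every unitary in $d^2\poly(n)$ runs has load at least $d^2/\poly(n)$. A design with load close to $t/d$ needs $d^{9/4}/\poly(n)$ runs.
\end{theorem}

We will hide a single reflection inside a nearly trivial gate. For a product of single-qubit Clifford gates, most outcomes of a typical run have amplitude zero. The reflection changes their probabilities only at second order, so a little depolarizing noise conceals it. Noise is not allowed, because the process must be unitary. However, a small random unitary is almost as effective, unless the design has a large load.

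Fix a design with load at most $L$, and a deterministic estimator $\hat U$. Let $0<\gamma\le1/2$, and consider
\begin{equation}\label{E:hard}
	U=CR_vW,\quad R_v=I-2vv^\dagger,\quad W=\e^{i\alpha G}.
\end{equation}
The three factors are independent. The matrix $C$ is a tensor product of uniformly random single-qubit Clifford gates, and $v$ is a Haar-random unit vector. The generator is $G=OG_0O^\dagger$, where $O$ is a Haar-random unitary and $G_0$ is a fixed Hermitian matrix with $G_0^2=I$ and $\Tr\,G_0=0$. The angle $\alpha\in(0,\pi/4)$ is given by $\sin^2\alpha=\gamma(1-d^{-2})$.

We have $W=\cos\alpha\,I+i\sin\alpha\,G$. The first two Haar moments give $\EE G=0$ and $\EE\,GXG=(d\,\Tr(X)I-X)/(d^2-1)$. For every unit vector $\psi$, it follows that
\begin{equation}\label{E:depol}
	\EE\,W\psi\psi^\dagger W^\dagger=(1-\gamma)\psi\psi^\dagger+\gamma I/d .
\end{equation}

Fix $C$ for now. Let $\{e_{iy}\}_y$ be the measured basis of run $i$, multiplied by $C^\dagger$. This is again a Pauli basis. Let $\kappa_i$ be the fraction of outcomes $y$ with $e_{iy}^\dagger\psi_i\ne0$. Put $f_{iy}=R_ve_{iy}$, and define the distributions
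\begin{align*}
	p_i^{v,W}(y)&=\abs{f_{iy}^\dagger W\psi_i}^2,\\
	q_i^v(y)&=(1-\gamma)\abs{f_{iy}^\dagger\psi_i}^2+\gamma/d,\\
	q_i^0(y)&=(1-\gamma)\abs{e_{iy}^\dagger\psi_i}^2+\gamma/d .
\end{align*}
Denote their products over $i$ by $P^{v,W}$, $Q^v$ and $Q^0$. The data have law $P^{v,W}$, and (\ref{E:depol}) says that $\EE_Wp_i^{v,W}=q_i^v$.

Let $A_v$ be the set of data for which $\dist(C^\dagger\hat U,R_v)\le1/4$. Call $v$ \textit{flat} if $\abs{v^\dagger\psi}^2\le4n/d$ for all Pauli eigenstates $\psi$. For any unit vector $\psi$ and $0\le u\le1$,
\begin{equation}\label{E:cap}
	\Pr\bigl[\abs{v^\dagger\psi}^2\ge u\bigr]=(1-u)^{d-1}.
\end{equation}
So $v$ is flat except with probability $6^n\e^{-2n}=o(1)$. Below, $n$ is sufficiently large, and $c_1,c_2,\dots$ are positive absolute constants. We will twice use the Cauchy-Schwarz inequality in the form
\begin{equation}\label{E:cs}
	P(A)^2\le Q(A)\sum_YP(Y)^2/Q(Y).
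\end{equation}

The first lemma shows that noise conceals the reflection.

\begin{lemma}\label{lem-noise}
We have $\EE_v\bigl[1_{\{v\text{ flat}\}}Q^v(A_v)\bigr]\le2^{1-d}\e^{\Lambda_1/2}$, where
\begin{equation*}
	\Lambda_1=c_1\Bigl(\frac{n^2}{d}\sum_i\kappa_i+\frac{n^4t}{\gamma d^2}\Bigr).
\end{equation*}
\end{lemma}

\begin{proof}
Let $v$ be flat, and put $\xi=8n/d$ and $a=e_{iy}^\dagger\psi_i$. Then $\abs{f_{iy}^\dagger\psi_i-a}\le\xi$, so
\begin{equation*}
	\abs{q_i^v(y)-q_i^0(y)}\le(1-\gamma)(2\abs a\xi+\xi^2).
\end{equation*}
Since $q_i^0(y)$ is at least $(1-\gamma)\abs a^2$ and at least $\gamma/d$,
\begin{equation*}
	\sum_y\frac{(q_i^v(y)-q_i^0(y))^2}{q_i^0(y)}\le8\kappa_id\,\xi^2+\frac{2d^2\xi^4}{\gamma}.
\end{equation*}
Adding one and multiplying over the runs gives $\sum_YQ^v(Y)^2/Q^0(Y)\le\e^{\Lambda_1}$.

Suppose that the same data lie in $A_v$ and in $A_{v'}$. Then $\norm{R_v-\e^{i\phi}R_{v'}}\le1/2$ for some $\phi$. Applying this to a vector orthogonal to $v$ and $v'$ shows that $\abs{1-\e^{i\phi}}\le1/2$. Therefore $\norm{R_v-R_{v'}}\le1$, which means that $\abs{v^\dagger v'}^2\ge3/4$. By (\ref{E:cap}), any given data lie in $A_v$ for a set of $v$ of measure at most $4^{1-d}$. Hence $\EE_vQ^0(A_v)\le4^{1-d}$. The claim follows from (\ref{E:cs}) and Jensen's inequality.
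\end{proof}

The second lemma compares the unitary $W$, which is the same in all runs, with independent noise. It uses concentration of Haar measure on the unitary group~\cite{Meckes2013}: if a real function $F(O)$ is $\lambda$-Lipschitz in Frobenius norm, then
\begin{equation}\label{E:conc}
	\EE\,\e^{F-\EE F}\le\e^{c_3\lambda^2/d}.
\end{equation}

\begin{lemma}\label{lem-mix}
For every $v$ and every set $A$ of data,
\begin{equation*}
	\EE_WP^{v,W}(A)\le\sqrt{\e^{\Lambda_2}Q^v(A)}+2^{-n},
\end{equation*}
where $\Lambda_2=c_2n^2\gamma^2tL/d$.
\end{lemma}

\begin{proof}
We drop $v$ from the notation. Call $W$ \textit{typical} if $\abs{f_{iy}^\dagger G\psi_i}^2\le\tau/d$ for all $i$ and $y$, where $\tau=c_4n\ge1$. Each amplitude $f_{iy}^\dagger G\psi_i$ has mean zero and is $2$-Lipschitz in $O$. Up to phases, there are at most $36^n$ of them. Apply the Gaussian tail bound implied by (\ref{E:conc}) to their real and imaginary parts. For large enough $c_4$, it shows that $W$ is typical except with probability $2^{-n}$.

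Let $\bar P=\EE_W[1_{\{W\text{ typical}\}}P^W]$. By (\ref{E:cs}), it is enough to prove that $\sum_Y\bar P(Y)^2/Q(Y)\le\e^{\Lambda_2}$. Expanding the square, it is enough to prove that for each fixed typical $W'$,
\begin{equation}\label{E:second}
	\EE_W\prod_i\sum_y\frac{p_i^W(y)\,p_i^{W'}(y)}{q_i(y)}\le\e^{\Lambda_2}.
\end{equation}
Define
\begin{equation*}
	h_{iy}=\frac{p_i^{W'}(y)}{q_i(y)}-1,\qquad B_i=\sum_yh_{iy}f_{iy}^{\vphantom\dagger}f_{iy}^\dagger .
\end{equation*}
The $i$th factor in (\ref{E:second}) is nonnegative and equals $1+(W\psi_i)^\dagger B_iW\psi_i$. So the product is at most $\e^F$, where
\begin{equation*}
	F=\sum_i(W\psi_i)^\dagger B_iW\psi_i .
\end{equation*}
Its mean is $\EE_WF=\sum_{i,y}q_i(y)h_{iy}=0$. It remains to bound its Lipschitz constant.

Fix $i$ and $y$, and write $b=\abs{f_{iy}^\dagger\psi_i}$ and $q=q_i(y)$. Note that $b^2\le2q$ and $\gamma/d\le q$. Expand $p_i^{W'}(y)$, using $\cos^2\alpha=1-\gamma+\gamma/d^2$ and the fact that $W'$ is typical. This gives
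\begin{equation*}
	\abs{p_i^{W'}(y)-q}\le2b\sqrt{\frac{\tau\gamma}d}+\frac{\tau\gamma}d\le4\tau\sqrt{\frac{q\gamma}d}.
\end{equation*}
Thus $\abs{h_{iy}}\le4\tau$ and $\abs{h_{iy}}\,b\le6\tau\sqrt{\gamma/d}$. In other words, $\norm{B_i}\le4\tau$ and $\norm{B_i\psi_i}_2\le6\tau\sqrt\gamma$. For \textit{every} $W$ of the form (\ref{E:hard}), typical or not,
\begin{equation*}
	\norm{B_iW\psi_i}_2\le\norm{B_i\psi_i}_2+\sqrt\gamma\,\norm{B_i}\le10\tau\sqrt\gamma .
\end{equation*}

Let $O_1,O_2$ give rise to $W_1,W_2$, and put $\Delta=W_1-W_2$. Then $\norm\Delta_F\le2\sqrt\gamma\,\norm{O_1-O_2}_F$. The bound on the load gives $\sum_i\norm{\Delta\psi_i}_2^2\le L\norm\Delta_F^2$. Therefore
\begin{align*}
	\abs{F(O_1)-F(O_2)}&\le20\tau\sqrt\gamma\sum_i\norm{\Delta\psi_i}_2\\
	&\le40\tau\gamma\sqrt{tL}\,\norm{O_1-O_2}_F .
\end{align*}
Now (\ref{E:conc}) proves (\ref{E:second}).
\end{proof}

We can now choose $\gamma$ to satisfy both lemmas.

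\begin{theorem}[Formal statement of Theorem~\ref{thm-informal}]\label{thm-load}
There is a constant $c>0$ such that the following holds for all large $n$. Consider a possibly random Pauli design with $t$ runs, whose load is at most $L$ with probability at least $0.9$. Suppose that some estimator uses it to learn every unitary to diamond-norm error $1/8$, with probability at least $2/3$. Then
\begin{equation}\label{E:tradeoff}
	t\ge\frac{c}{n^2}\Bigl(\frac{24}5\Bigr)^n
	\qquad\text{or}\qquad
	t^3L\ge\frac{c\,d^8}{n^{10}} .
\end{equation}
\end{theorem}

\begin{proof}
Suppose that both inequalities fail. Draw $U$ from (\ref{E:hard}), with $\gamma=8c_1n^4t/d^3$. Then $\gamma=o(1)$, so $\norm{W-I}\le1/8$ for large $n$. Whenever the estimator succeeds, the data therefore lie in $A_v$.

Fix a design of load at most $L$, and the internal randomness of the estimator. On each qubit of run $i$, the axis of the basis $\{e_{iy}\}$ agrees with that of $\psi_i$ with probability $1/3$ over $C$. Each agreement halves $\kappa_i$, and the qubits are independent. So $\EE_C\kappa_i=(5/6)^n$. With probability at least $0.9$, we have $\sum_i\kappa_i\le10t(5/6)^n$. For such $C$, and for small enough $c$,
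\begin{align*}
	\Lambda_1&\le10c_1c\,d+d/8\le d/4,\\
	\Lambda_2&=64c_1^2c_2\,n^{10}t^3L/d^7\le d/4 .
\end{align*}
Apply Lemma~\ref{lem-mix} to $A_v$, average over $v$, and use Jensen's inequality and Lemma~\ref{lem-noise}. The probability of success is at most
\begin{equation*}
	\e^{\Lambda_2/2+\Lambda_1/4}\,2^{(1-d)/2}+o(1)=o(1).
\end{equation*}
Including the exceptional designs and the exceptional $C$, the overall probability of success is at most $0.2+o(1)$. This is a contradiction.
\end{proof}

The usual ways of choosing inputs have small load. One may draw each input uniformly from a chosen basis, as in Ref.~\cite{Flammia2012}, with $t\ge d$. Or one may draw $m\ge d$ uniformly random Pauli eigenstates and use each of them $t/m$ times. (Fewer than $d$ inputs do not span $\CC^d$, and cannot determine $U$.) In both cases the upper-tail matrix Chernoff bound~\cite{Tropp2012} gives load $O(nt/d)$ with high probability. Then (\ref{E:tradeoff}) implies
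\begin{equation*}
	t=\Omega\bigl(d^{9/4}/n^{11/4}\bigr)=\Omega(4.75^n),
\end{equation*}
however the Pauli bases for the output are chosen in advance.

Lemma~\ref{lem-noise} also marks a limit of Theorem~\ref{thm-pauli}(i). Suppose that the gate is accompanied by depolarizing noise of known strength $\gamma\le1/2$. For the gate $CR_v$, the data then have law $Q^v$. The same argument, without Lemma~\ref{lem-mix}, shows that every Pauli design needs
\begin{equation*}
	t=\Omega\bigl(\min\{(24/5)^n/n^2,\ \gamma d^3/n^4\}\bigr)
\end{equation*}
runs to learn the gate, regardless of its load. So no Pauli design keeps the rate $\Ot(d^2)$ once $\gamma d$ grows faster than every polynomial in $n$.

%--------------------------------------------------------------------%
\section{Conclusion}\label{S:conclusion}
%--------------------------------------------------------------------%

We have determined, up to logarithmic factors, the sample complexity of learning a unitary gate in the diamond norm from Pauli experiments. It is $d^2/\veps^2$ for Pauli bases and $d^3/\veps^2$ for Pauli observables. When the gate is applied once per run, entangled inputs, entangled measurements and adaptivity can save only logarithmic factors. The upper bounds follow from a reduction that applies to any method of pure-state tomography. For nonadaptive experiments with Pauli bases, the optimal rate requires a very uneven allocation of runs.

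These results concern scaling. The constants and logarithmic factors in Theorem~\ref{thm-reduction} are large, and we have not tried to reduce them. It would be useful to know whether $O(d^2/\veps^2)$ runs suffice, and how many qubits it takes for uneven designs to help in practice.

Several other questions remain. We do not know whether the $\veps^{-4}$ dependence for isometries is necessary, nor the exact exponent for evenly spread inputs. Our reduction does not cover Kraus rank greater than one. Finally, the bound for noisy gates applies to Pauli axes chosen in advance. Single-qubit measurements whose axes depend on earlier outcomes might be able to avoid it.

\end{document}
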